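# Belief-based equilibrium and the complexity cost of correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Belief-based equilibrium (BBE), myopic players best respond to beliefs that pass calibration tests. Sandroni and Smorodinsky proved that BBE play has the frequencies of repeated Nash play if the stage game has a unique correlated equilibrium. We describe long-run BBE play in every finite game, for the Markovian tests and for any countable family of tests with two closure properties. Conditional on what the tests observe, play is a correlated equilibrium, and the average mutual information between a player's action and his opponents' actions is at most the complexity of his belief and at most the complexity of his strategy. Conversely, every distribution over correlated equilibria arises in a BBE in which the bound on beliefs is attained by all players. Finite automata, empirical frequencies and finite hidden Markov models have zero complexity. If all players but one have a belief or a strategy of zero complexity, then a unique *Nash* equilibrium suffices for play to have Nash frequencies.

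*JEL classification:* C72; C73; D83

*Keywords:* Equilibrium; Calibration; Correlation; Complexity; Entropy

## 1. Introduction

Suppose that short-sighted players meet repeatedly, and that each keeps his method of forecasting for as long as it passes a list of calibration tests. Sandroni and Smorodinsky (2004), henceforth SS, call this situation a *Belief-based equilibrium* (BBE). Their main result (Proposition 3 and its corollary) concerns stage games with a unique correlated equilibrium. In such games BBE play is *Nash-normal*: each finite history occurs with the frequency it would have under independent repetition of the Nash equilibrium.

This leaves out every game with a second correlated equilibrium, even if its Nash equilibrium is unique. We remove the restriction on the game. We measure the *complexity* of a belief or a strategy by the information per period needed to describe it to someone who sees what the tests see. For every finite game and every admissible family of tests (Definition 1, which includes the Markovian and the computable tests), we prove the following:

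(a) in the long run, play conditional on the tests' information is a correlated equilibrium;

(b) the average mutual information between a player's action and those of his opponents, in this conditional play, is at most the complexity of his belief and at most the complexity of his strategy; and

(c) every distribution over correlated equilibria is the distribution of conditional play in some BBE, in which each player's belief has exactly the complexity required by (b).

For Markovian tests we obtain more: a necessary and sufficient condition for given frequencies of finite histories to arise in a BBE with given bounds on complexity.

### 1.1. BBE and Nash equilibrium

If the correlated equilibrium is unique, (a) gives Nash normality. In other games, (b) says that correlation must be paid for, and by at least two players. If all players but one have a belief or a strategy of zero complexity, then conditional play is a Nash equilibrium. If the Nash equilibrium is unique, play is then Nash-normal, however many correlated equilibria there are. In a two-player game it is enough that one player forms his beliefs with a finite automaton.

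By (c), neither uniqueness assumption can be dropped. Uniqueness of Nash equilibrium is necessary for Nash normality of all BBE with zero complexity. Uniqueness of correlated equilibrium is necessary as soon as all players are allowed some positive complexity.

Our conclusions are about averages over all periods. Unlike SS, we make no claim about tests that are active in a vanishing fraction of periods.

### 1.2. BBE and learning

Foster and Vohra (1997) showed that best responses to calibrated forecasts lead to correlated equilibria, and also gave a converse. Statement (a) is a limiting form of their result and of Proposition 2 in SS. Our contribution is (b), its exact converse (c), and their consequences.

Two routes from calibration to Nash equilibrium in general games are known. Kakade and Foster (2008) and Foster and Hart (2018, 2021) obtain approximate Nash play in most periods when all players use a common deterministic forecast and reply to it continuously and approximately. The other route makes the tests rich enough to force beliefs to be correct. Kalai et al. (1999) use all checking rules, and Dawid (1985) tests computable forecasts by computable rules. Here beliefs differ across players, best responses are exact, beliefs may be wrong in every period, and the tests need not be able to express either beliefs or strategies. Our results apply to every BBE. They do not supply a new learning procedure.

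The proof borrows from two other literatures. Agafonov (1968), Kamae (1973) and Kamae and Weiss (1975) showed that simple selection rules preserve normality; our Lemma 2 is in that spirit. The chain-rule argument in its proof is the entropy method of repeated games (Neyman and Okada, 2000; Gossner and Tomala, 2007). The closest result there is by Bavly and Peretz (2019), who bound the correlation that players with bounded memory can conceal from a player they punish. They study individually rational payoffs rather than calibrated beliefs. Our measure of complexity is a two-part code length, modeled on Barron and Cover (1991).

Section 2 gives examples and Section 3 the model. Section 4 defines long-run play, and Section 5 defines BBE and complexity. Section 6 contains the main result. Section 7 shows that familiar forecasting schemes have zero complexity. Proofs are in Appendix A.

## 2. Examples

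**Example 1.** Consider the game of Shapley (1964), with actions numbered modulo 3:

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | (0, 0) | (0, 1) | (1, 0) |
| **1** | (1, 0) | (0, 0) | (0, 1) |
| **2** | (0, 1) | (1, 0) | (0, 0) |

In its only Nash equilibrium both players randomize uniformly, and a tie has probability 1/3. Fix a sequence of the six off-diagonal profiles in which each word of length $r$ has frequency $6^{-r}$, and let the players follow it. A player who is about to play $x$ believes that the two other actions are equally likely. Then $x$ is a best response, and the beliefs pass every test based on a fixed number of recent outcomes. This is a BBE in which ties never occur.

The beliefs in Example 1 contain a whole normal sequence. One may ask whether something cheaper would do.

**Example 2.** Let the players in the same game cycle through the six off-diagonal profiles. Overall frequencies are as before, but now the last outcome reveals the next one. Since no pure profile is an equilibrium, no beliefs justifying this play can pass the tests.

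The players could try to hide their clock, by letting their beliefs depend on the parity of the date while their actions look random. A test based on recent outcomes cannot in general read such a clock. Nevertheless the attempt must fail. Whenever the clock helps to predict play, play reveals something about the clock, and there is only a bounded amount to reveal. Lasting correlation needs a steady supply of new information, and we shall compute the rate of that supply.

## 3. The basic model

### 3.1. The stage game

The game $G$ has players $i=1,\dots,n$, finite action sets $S_i$, and payoffs $u_i:S\to\mathbb R$, where $S=\prod_iS_i$. Let $B_i(x)\subseteq\Delta(S_{-i})$ be the closed convex set of beliefs to which $x\in S_i$ is a best response.

For $\mu\in\Delta(S)$, write $\mu_i$ and $\mu_{-i}$ for its marginals, $\mu(\cdot\mid x)$ for the law of $s_{-i}$ given $s_i=x$, and $\mu^\times=\bigotimes_i\mu_i$. Then $\mu$ is a *correlated equilibrium* if $\mu(\cdot\mid x)\in B_i(x)$ whenever $\mu_i(x)>0$. It is a *Nash equilibrium* if also $\mu=\mu^\times$. We denote these sets by CE and NE.

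Logarithms are natural. Entropy, mutual information and relative entropy are $H$, $I$ and $D$; we use their standard properties (Cover and Thomas, 2006). The correlation between player $i$ and his opponents is
$$I_i(\mu)=D(\mu\,\|\,\mu_i\otimes\mu_{-i}).$$
The point mass at $a$ is $e(a)$.

### 3.2. The repeated game

Let $\overline S$ be the set of finite histories. For a path $s=(s_1,s_2,\dots)$, let $s^t=(s_1,\dots,s_t)$. Player $i$ has a strategy $\sigma_i:\overline S\to\Delta(S_i)$ and a belief $b_i:\overline S\to\Delta(S_{-i})$.[^1] Players randomize independently, and $\lambda_\sigma$ is the induced law of the path.

[^1]: SS write a belief as a distribution on $S$. Only its marginal on $S_{-i}$ enters their tests, and we take best responses to that marginal.

## 4. Nash-normal play paths and limit laws

A *checking rule* is a function $C:\overline S\to\{0,1\}$. For $a\in S$, the *extension* $C\star a$ equals 1 exactly at the histories $(h,a)$ with $C(h)=1$.

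**Definition 1.** A countable family $M$ of checking rules is *admissible* if it contains the constant rule 1 and is closed under products and extensions.

A *Markovian* rule checks when the history ends with a given word. These rules, together with the zero rule, form the smallest admissible family, $\overline M$. The computable rules form another, $\widetilde M$. Every countable family is contained in an admissible one.

**Definition 2.** A path $s$ is *Nash-normal* if, for some $\nu\in\mathrm{NE}$, every word $(a_1,\dots,a_r)$ has limiting frequency $\prod_k\nu(a_k)$ in $s$. It is *$M$-Nash-normal on average* if, for some $\nu\in\mathrm{NE}$,
$$\frac1T\sum_{t=1}^TC(s^t)\,[e(s_{t+1})-\nu]\to0\qquad\text{for all }C\in M.$$

For admissible $M$, the second property implies the first, by induction on $r$.[^2]

[^2]: The first is the notion in Sections 1 and 2 of SS. Their Definition 5 divides by the number of checks instead of by $T$. The two normalizations agree for rules that check with positive lower frequency.

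In general frequencies need not converge, so we work with their limit points. Given $s$, let $\theta_t=(C(s^t))_{C\in M}$ and $X_t=s_t$ for $t\ge1$. Extend the sequence $(\theta_t,X_t)$ arbitrarily to $t\le0$. It is a point of the compact metrizable space $(\{0,1\}^M\times S)^{\mathbb Z}$.

**Definition 3.** A *limit law* of $s$ is a weak limit point $P$, as $T\to\infty$, of the uniform distribution on the first $T$ shifts of this point. Under $P$, let $\mathcal F_t$ be the $\sigma$-field generated by $\theta_t$. The *conditional play* is the random distribution
$$\mu=P(X_1\in\cdot\mid\mathcal F_0).$$

Limit laws exist and are stationary. For $M=\overline M$, a limit law simply lists the frequencies of all words along a subsequence of horizons. In that case $\mathcal F_0$ is generated by $X_0,X_{-1},\dots$, and $\mu$ is the distribution of the next outcome given the past.

## 5. Belief-based equilibrium and complexity

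**Definition 4** (SS). The belief $b_i$ *calibrates* $M$ on $s$ if the following holds for each $C\in M$ and $x\in S_i$. Either there are finitely many $t$ with $C(s^t)=1$ and $s_{t+1,i}=x$, or the average of $e(s_{t+1,-i})-b_i(s^t)$ over these $t$ tends to zero.

The profile $(b_i,\sigma_i)_i$ is an *$M$-BBE* if, for each $i$:

(i) $b_i(h)\in B_i(x)$ whenever $\sigma_i(h)(x)>0$; and

(ii) $b_i$ calibrates $M$ on $\lambda_\sigma$-almost every path.

A BBE is an $\overline M$-BBE.

Beliefs and strategies are both functions $f:\overline S\to\Delta(A)$ with $A$ finite. Call such a function *elementary* if its values have full support and it depends on the history only through finitely many rules in $M$. For $M=\overline M$, these are the full-support functions of bounded recall. A *code of length $R$* is a finite nonempty set $\Pi$ of $R$-tuples $\pi=(\pi_0,\dots,\pi_{R-1})$ of elementary functions.

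**Definition 5.** The *complexity* of $f$ on $s$, relative to $M$, is
$$\kappa(f,s)=\inf_{R,\Pi}\ \frac1R\left[\log|\Pi|+\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\ \min_{\pi\in\Pi}\sum_{k=0}^{R-1}D\big(f(s^{t+k})\,\|\,\pi_k(s^{t+k})\big)\right].$$
The complexity of player $i$ is $\kappa_i(s)=\min\{\kappa(b_i,s),\kappa(\sigma_i,s)\}$.

To describe $f$ over $R$ periods, one names a codeword, at cost $\log|\Pi|$, and pays for its errors in relative entropy. The codeword may be chosen in hindsight. Complexity does not refer to payoffs, and it lies in $[0,\log|A|]$.

A player has zero complexity if either his belief or his strategy does. In Examples 2 and 3 of SS, the players follow a deterministic normal sequence while holding constant beliefs, so both have zero complexity.

## 6. BBE and Nash normality

For a stationary law $Q$ on $S^{\mathbb Z}$, let $\mu^Q=Q(X_1\in\cdot\mid X_0,X_{-1},\dots)$. Our main result follows.

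**Proposition 1.** *Let $G$ be any finite game and let $M$ be admissible.*

*(a) In every $M$-BBE, for $\lambda_\sigma$-almost every path $s$, every limit law $P$ of $s$ satisfies*
$$\mu\in\mathrm{CE}\quad P\text{-a.s.},\qquad\text{and}\qquad E_P\,I_i(\mu)\le\kappa_i(s)\quad\text{for all }i.$$

*(b) Let $Q$ be a stationary law with $\mu^Q\in\mathrm{CE}$ almost surely. There is an $M$-BBE in pure strategies whose path $z$ has the following properties. In every limit law of $z$, the process $(X_t)$ has law $Q$ and $\mu=\mu^Q$. Moreover,*
$$\kappa_i(z)=\kappa(b_i,z)=E_Q\,I_i(\mu^Q)\quad\text{for all }i.$$

**Proof.** See Appendix A.

Take $M=\overline M$ and bounds $c_1,\dots,c_n$. By Proposition 1, some BBE has, almost surely, word frequencies $Q$ and complexities $\kappa_i\le c_i$ *if and only if* $Q$ is stationary, $\mu^Q\in\mathrm{CE}$ almost surely, and $E_QI_i(\mu^Q)\le c_i$ for all $i$.

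For any admissible $M$, conditional play can have any distribution on CE. To see this, let $Q$ draw a correlated equilibrium from that distribution and then repeat it independently. The past reveals the draw, so $\mu^Q$ equals it.

If CE is a singleton, part (a) fixes $\mu$ whatever the complexities are. Play is then $M$-Nash-normal on average, which recovers the conclusion of SS about frequencies. For other games we have the following.

**Corollary 1.** *Let $G$ be finite and $M$ admissible. In every $M$-BBE, the following hold for $\lambda_\sigma$-almost every $s$.*

*(i) For every limit law and every player $j$,*
$$E_P\|\mu-\mu^\times\|_1\le\Big(2\sum_{i\ne j}\kappa_i(s)\Big)^{1/2}.$$
*If payoffs lie in $[0,1]$, no player can gain more than $\|\mu-\mu^\times\|_1$ by deviating from $\mu^\times$.*

*(ii) If at most one player has positive complexity on $s$, then $\mu\in\mathrm{NE}$ almost surely in every limit law. If in addition $G$ has a unique Nash equilibrium, then $s$ is $M$-Nash-normal on average, and hence Nash-normal.*

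*(iii) If $\kappa(\sigma_i,s)=0$ for all $i$, then the mixed actions actually used are close to equilibrium in most periods:*
$$\frac1T\sum_{t=1}^T\operatorname{dist}\Big(\bigotimes_i\sigma_i(s^t),\ \mathrm{NE}\Big)\to0.$$

**Proof.** See Appendix A.

The next corollary identifies the games in which each kind of conclusion is available.

**Corollary 2.** *Let $G$ be finite, $M$ admissible and $\varepsilon>0$.*

*(i) $G$ has a unique Nash equilibrium if and only if, in every $M$-BBE, almost every path on which at most one player has positive complexity is Nash-normal.*

*(ii) $G$ has a unique correlated equilibrium if and only if, in every $M$-BBE, almost every path on which all players have complexity at most $\varepsilon$ is Nash-normal.*

**Proof.** See Appendix A.

**Example 3.** In the game of Example 1 the trade-off can be computed exactly. Let
$$\psi(y)=y\log\frac{3y}{2}+(1-y)\log\big(3(1-y)\big),\qquad \tfrac23\le y\le1.$$
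For admissible $M$, in any $M$-BBE, almost surely every limit point $y$ of the frequency of non-ties satisfies
$$y\ge\tfrac23\qquad\text{and}\qquad\psi(y)\le\min\{\kappa_1,\kappa_2\}.$$
Every $y\in[2/3,1]$ is attained with $\kappa_1=\kappa_2=\psi(y)$. The calculation is in Appendix A.

Note that $y$ is also the sum of the average payoffs. One player of zero complexity holds it at the Nash level $2/3$, and eliminating ties costs each player exactly $\log(3/2)$ per period. In the attaining equilibria, $\|\mu-\mu^\times\|_1=2(y-\frac23)$, while $\psi(y)\sim\frac94(y-\frac23)^2$ as $y\downarrow\frac23$. So the square root in Corollary 1(i) cannot be improved.

## 7. Simple forecasting schemes

We now give conditions for zero complexity that can be read off the way a belief or strategy is computed.

**Proposition 2.** *Let $M$ be admissible, $s$ a path and $f:\overline S\to\Delta(A)$. Then $\kappa(f,s)=0$ in each of the following cases.*

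*(i) We have $f(s^t)=g(\xi_t)$, where $g$ is continuous on a compact metric space $(\Xi,d)$, and there are nonexpansive maps $\phi_a:\Xi\to\Xi$, $a\in S$, with*
$$d\big(\xi_{t+1},\phi_{s_{t+1}}(\xi_t)\big)\to0.$$

*(ii) There are nonnegative $m\times m$ matrices $L_a$, $a\in S$, a nonnegative row vector $v_0$, and $g_1,\dots,g_m\in\Delta(A)$ such that, for all $t$, the vector $v_t=v_0L_{s_1}\cdots L_{s_t}$ is nonzero and*
$$f(s^t)=\sum_qv_t(q)\,g_q\Big/\sum_qv_t(q).$$

*(iii) We have $M=\widetilde M$, and $f$ is computable to any prescribed precision.*

**Proof.** See Appendix A.

Case (i) covers finite automata, with the discrete metric. It covers discounted averages and seasonal patterns of irrational period. With $\phi_a$ the identity, it covers the beliefs of fictitious play, however ties between best responses are broken. It also covers strategies that are continuous in average regrets and the last outcome, such as regret matching (Hart and Mas-Colell, 2000).

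Case (ii) covers Bayesian predictions from a finite hidden Markov model, on any path that does not refute the model. It also covers, almost surely, the strategy induced by a finite automaton with private random actions and transitions.

These schemes need not pass the tests. What Corollary 1 shows is that, if all players but one use them and the result is an $M$-BBE, then conditional play is a Nash equilibrium.

## Appendix A

### Preliminaries for Proposition 1(a)

Fix an $M$-BBE. For $\lambda_\sigma$-almost every $s$, all beliefs calibrate $M$, and $b_i(s^t)\in B_i(s_{t+1,i})$ for all $i$ and $t$. By the strong law for bounded martingale differences, almost every $s$ also satisfies
$$\frac1T\sum_{t=1}^TC(s^t)\,g(\sigma(s^t))\Big[1\{s_{t+1}=a\}-\prod_i\sigma_i(s^t)(a_i)\Big]\to0\tag{A.1}$$
for all $C\in M$, all $a\in S$ and all monomials $g$. These are countably many conditions. Fix a path $s$ with all these properties, and a limit law $P$ of $s$.

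Add the coordinates $p_{t,i}=\sigma_i(s^t)$ and $\beta_{t,i}=b_i(s^t)$ to $(\theta_t,X_t)$. They lie in compact sets. After passing to a further subsequence of horizons, $P$ therefore extends to a stationary limit law of the enlarged sequence. We call the extension $P$ as well. The field $\mathcal F_t$ is still generated by $\theta_t$ alone.

The identities
$$\theta_t(CC')=\theta_t(C)\theta_t(C'),\qquad\theta_{t+1}(C\star a)=\theta_t(C)\,1\{X_{t+1}=a\}$$
define closed sets, so they hold $P$-almost surely. Up to null sets, this has two consequences. First, the events $\{\theta_0(C)=1\}$ form a $\pi$-system that contains the whole space and generates $\mathcal F_0$. Second, both $\theta_t$ and $X_{t+1}$ are $\mathcal F_{t+1}$-measurable.

**Lemma 1.** *Almost surely, for all $a\in S$, all $i$ and all $x\in S_i$,*
$$P(X_1=a\mid\mathcal F_0,p_0)=\prod_ip_{0,i}(a_i),\tag{A.2}$$
$$E\big[1\{X_{1,i}=x\}\,\beta_{0,i}\mid\mathcal F_0\big]=\mu(x,\cdot),\tag{A.3}$$
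*and $\mu\in\mathrm{CE}$.*

**Proof.** The summand in (A.1) is a continuous function of the shifted sequence. Its expectation under $P$ is therefore zero. Monomials span a dense set of continuous functions, so the $\pi$-system property gives (A.2).

Calibration implies
$$\frac1T\sum_{t=1}^TC(s^t)\,1\{s_{t+1,i}=x\}\,[e(s_{t+1,-i})-b_i(s^t)]\to0,$$
because there are at most $T$ checks. The same argument now gives (A.3).

The condition $\beta_{0,i}\in B_i(X_{1,i})$ is closed, so it holds almost surely. Where $\mu_i(x)>0$, (A.3) expresses $\mu(\cdot\mid x)$ as an average of points of the closed convex set $B_i(x)$. Hence $\mu\in\mathrm{CE}$. □

Let $f$ be $b_i$ or $\sigma_i$, and let $f_t$ be the corresponding coordinate, $\beta_{t,i}$ or $p_{t,i}$. Enlarge the probability space by variables $Y_t$ that, conditional on the entire process, are independent with laws $f_t$.

**Lemma 2.** $I(Y_0;X_1\mid\mathcal F_0)\le\kappa(f,s)$.

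**Proof.** Fix a code $\Pi$ of length $R$. Regard each elementary function as a function of finitely many coordinates of $\theta$. Since elementary functions have full support,
$$W=\min_{\pi\in\Pi}\sum_{k=0}^{R-1}D\big(f_k\,\|\,\pi_k(\theta_k)\big)$$
is a continuous function of the process. So $E_PW$ is at most the limit superior in Definition 5. Let $J=(J_0,\dots,J_{R-1})\in\Pi$ be the first minimizer in a fixed ordering of $\Pi$.

For $0\le k<R$, stationarity and the chain rule give
$$I(Y_0;X_1\mid\mathcal F_0)=I(Y_k;X_{k+1}\mid\mathcal F_k)\le I(J;X_{k+1}\mid\mathcal F_k)+I(Y_k;X_{k+1}\mid\mathcal F_k,J).\tag{A.4}$$
Since $\mathcal F_{k+1}$ contains $\mathcal F_k$ and determines $X_{k+1}$,
$$I(J;X_{k+1}\mid\mathcal F_k)\le H(J\mid\mathcal F_k)-H(J\mid\mathcal F_{k+1}).$$
These terms sum over $k$ to at most $H(J)\le\log|\Pi|$.

Consider the last term of (A.4). The distribution $J_k(\theta_k)$ is determined by $\mathcal F_k$ and $J$, so Gibbs' inequality gives
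$$H(Y_k\mid\mathcal F_k,J)\le E\big[-\log J_k(\theta_k)(Y_k)\big].$$
Conditioning on the entire process, which determines $J$, can only lower entropy. Thus
$$H(Y_k\mid\mathcal F_k,J,X_{k+1})\ge E\,H(f_k).$$
Subtracting, we get
$$I(Y_k;X_{k+1}\mid\mathcal F_k,J)\le E\,D\big(f_k\,\|\,J_k(\theta_k)\big).$$
These terms sum over $k$ to at most $E_PW$.

Summing (A.4) yields $R\,I(Y_0;X_1\mid\mathcal F_0)\le\log|\Pi|+E_PW$. Divide by $R$ and take the infimum over codes. □

### Proof of Proposition 1(a)

Lemma 1 gives $\mu\in\mathrm{CE}$.

Take $f=b_i$. By (A.3), the conditional law of $(X_{1,i},Y_0)$ given $\mathcal F_0$ is $\mu$. Lemma 2 gives
$$E\,I_i(\mu)=I(Y_0;X_{1,i}\mid\mathcal F_0)\le I(Y_0;X_1\mid\mathcal F_0)\le\kappa(b_i,s).$$

Now take $f=\sigma_i$. By (A.2), the conditional law of $(Y_0,X_{1,-i})$ given $\mathcal F_0$ is $E[\bigotimes_jp_{0,j}\mid\mathcal F_0]=\mu$. Hence
$$E\,I_i(\mu)=I(Y_0;X_{1,-i}\mid\mathcal F_0)\le I(Y_0;X_1\mid\mathcal F_0)\le\kappa(\sigma_i,s).\qquad\square$$

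### Proof of Proposition 1(b)

We draw a path at random, in the usual way of constructing a generic point for a stationary law. We then show that almost every draw defines the required equilibrium.

*Step 1: Construction.* For a word $w$ of length $k$ with positive $Q$-probability, let
$$\mu_w=Q\big(X_1\in\cdot\mid(X_{1-k},\dots,X_0)=w\big).$$
This is an average of values of $\mu^Q$, so it lies in the closed convex set CE. For words of probability zero, choose $\mu_w$ arbitrarily.

Divide the dates into consecutive blocks of lengths $1,2,3,\dots$. Draw $z$ with independent blocks, the block of length $\ell$ having the $Q$-law of $(X_1,\dots,X_\ell)$. Let $w_t$ be the part of the block containing date $t+1$ that precedes this date. Put $m_t=\mu_{w_t}$. Then $m_t$ is the conditional law of $z_{t+1}$ given $z^t$.

Given the draw $z$, define, at every history $h$ of length $t$,
$$\sigma_i(h)=e(z_{t+1,i}),\qquad b_i(h)=m_t(\cdot\mid z_{t+1,i}).$$
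Almost surely $m_t\in\mathrm{CE}$ and $m_t(z_{t+1})>0$ for all $t$. So condition (i) of Definition 4 holds, and the play path is $z$.

*Step 2: Calibration.* Fix $C$, $i$ and $x$. Let $\mathcal G_t$ be generated by $z^t$ and $z_{t+1,i}$. The vector
$$d_t=e(z_{t+1,-i})-m_t(\cdot\mid z_{t+1,i})$$
is bounded and $\mathcal G_{t+1}$-measurable, with $E[d_t\mid\mathcal G_t]=0$. The indicator $\chi_t=C(z^t)1\{z_{t+1,i}=x\}$ is $\mathcal G_t$-measurable.

Put $N_t=\sum_{\tau\le t}\chi_\tau$. The martingale $\sum_t\chi_td_t/\max(N_t,1)$ is bounded in $L^2$, since $\sum_k k^{-2}<\infty$. It therefore converges almost surely. By Kronecker's lemma, $N_T^{-1}\sum_{t\le T}\chi_td_t\to0$ wherever $N_T\to\infty$. As $M$ is countable, almost every draw defines an $M$-BBE.

*Step 3: Frequencies.* Suppose that the variables $g_t$ are uniformly bounded, and that each depends only on the block containing date $t+1$. Then
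$$\frac1T\sum_{t=1}^T(g_t-Eg_t)\to0\quad\text{a.s.}\tag{A.5}$$
Indeed, the block sums are independent, the $\ell$th has variance $O(\ell^2)$, and the first $\ell$ blocks contain $\ell(\ell+1)/2$ dates. Kolmogorov's criterion applies, and the last incomplete block has length $O(\sqrt T)$.

Dates within any fixed distance of a block boundary have density zero and can be ignored. Applying (A.5) to indicators of words shows that, almost surely, $(X_t)$ has law $Q$ in every limit law of $z$.

*Step 4: Conditional play.* Let $\mu^{(r)}=\mu_{(X_{1-r},\dots,X_0)}$ and
$$\eta_r=\sup_{k\ge r}E_Q\|\mu^{(k)}-\mu^{(r)}\|_1.$$
By martingale convergence, $\mu^{(r)}\to\mu^Q$ in $L^1$, and so $\eta_r\to0$. By (A.5), almost surely
$$\limsup_T\frac1T\sum_{t=r}^T\|m_t-\mu_{(z_{t-r+1},\dots,z_t)}\|_1\le\eta_r\quad\text{for every }r.$$
The martingale strong law also gives, almost surely for all $C\in M$,
$$\frac1T\sum_{t=1}^TC(z^t)\,[e(z_{t+1})-m_t]\to0.$$
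Hence every limit law $P$ of $z$ satisfies
$$\big\|E_P\big[\theta_0(C)\,(e(X_1)-\mu^{(r)})\big]\big\|_1\le\eta_r.$$
Let $r\to\infty$. Since $\mu^Q$ is $\mathcal F_0$-measurable, the $\pi$-system property gives $\mu=\mu^Q$.

*Step 5: Complexity.* Fix $r$ and a rational $\varepsilon\in(0,1)$. If the last $r$ outcomes of $h$ form the word $w$, let
$$\pi(h)=(1-\varepsilon)(\mu_w)_{-i}+\varepsilon\cdot\text{uniform}.$$
Let $\pi$ be uniform at shorter histories. This function is elementary, because $M\supseteq\overline M$.

Suppose $|w_t|=k\ge r$. The belief $b_i(z^t)$ is the conditional law of $z_{t+1,-i}$ given $w_t$ and $z_{t+1,i}$. Therefore
$$
\begin{aligned}
E\,D\big(b_i(z^t)\,\|\,\pi(z^t)\big)
&=E\big[-\log\pi(z^t)(z_{t+1,-i})\big]-H_Q(X_{1,-i}\mid X_{1,i},X_0,\dots,X_{1-k})\\
&\le H_Q(X_{1,-i}\mid X_0,\dots,X_{1-r})-\log(1-\varepsilon)\\
&\qquad-H_Q(X_{1,-i}\mid X_{1,i},X_0,X_{-1},\dots).
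\end{aligned}
$$
The relative entropies are bounded by $\log(|S_{-i}|/\varepsilon)$, so (A.5) applies to them. Using the code of length one that consists of $\pi$ alone, we find that the last expression bounds $\kappa(b_i,z)$ almost surely. Letting $r\to\infty$ and $\varepsilon\to0$ gives
$$\kappa(b_i,z)\le E_QI_i(\mu^Q).$$

Fix a draw with all the properties above. Part (a) and Step 4 give $E_QI_i(\mu^Q)\le\kappa_i(z)\le\kappa(b_i,z)$. So all three quantities are equal. □

### Proof of Corollary 1

(i) Number the players so that $j=1$, and let $Z$ have law $\mu$. The chain rule gives
$$D(\mu\,\|\,\mu^\times)=\sum_{i\ge2}I(Z_i;Z_1,\dots,Z_{i-1})\le\sum_{i\ge2}I_i(\mu).$$
Pinsker's inequality, Jensen's inequality and Proposition 1(a) now give the bound.

Under $\mu\in\mathrm{CE}$, no player gains by switching to a fixed action. With payoffs in $[0,1]$, replacing $\mu$ by $\mu^\times$ changes his payoff, and his payoff from that action, by at most $\frac12\|\mu-\mu^\times\|_1$ each.

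(ii) By (i), $\mu=\mu^\times$ almost surely, so $\mu\in\mathrm{NE}$. If $\mathrm{NE}=\{\nu\}$, then
$$E_P\big[\theta_0(C)(e(X_1)-\nu)\big]=E_P\big[\theta_0(C)(\mu-\nu)\big]=0$$
for every limit law and every $C\in M$. By compactness, the averages in Definition 2 tend to zero.

(iii) Take any limit law of the enlarged sequence, and apply Lemma 2 with $f=\sigma_i$. It shows that $Y_0$ and $X_1$ are independent given $\mathcal F_0$. Together with (A.2), this gives
$$E\big[p_{0,i}(x)^2\mid\mathcal F_0\big]=P(Y_0=x,\ X_{1,i}=x\mid\mathcal F_0)=\mu_i(x)^2.$$
Also $E[p_{0,i}(x)\mid\mathcal F_0]=\mu_i(x)$. Hence $p_{0,i}=\mu_i$ almost surely. By (ii), $\bigotimes_ip_{0,i}\in\mathrm{NE}$ almost surely. Distance to NE is continuous, so the claim follows by compactness. □

### Proof of Corollary 2

Uniqueness is sufficient in (i) by Corollary 1(ii). It is sufficient in (ii) by Proposition 1(a) and the argument just given for Corollary 1(ii).

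For necessity, take $\nu\in\mathrm{NE}$, a different $\nu'\in\mathrm{CE}$, and $\delta\in(0,1)$. Apply Proposition 1(b) to
$$Q=(1-\delta)\,\nu^{\mathbb Z}+\delta\,(\nu')^{\mathbb Z}.$$
The resulting complexities are $\delta I_i(\nu')$. They are zero if $\nu'\in\mathrm{NE}$, and in any case they are at most $\varepsilon$ for small $\delta$. If $\nu(a)\ne\nu'(a)$, then
$$Q(X_1=X_2=a)-Q(X_1=a)^2=\delta(1-\delta)\big(\nu(a)-\nu'(a)\big)^2>0.$$
So the path is not Nash-normal. □

### Calculation for Example 3

The conditions for $\mu\in\mathrm{CE}$ say that $\mu(a,a-1)$ is maximal in its row and $\mu(a,a+1)$ is maximal in its column. Thus
$$\mu(a,a-1)\ge\mu(a,a+1)\ge\mu(a+2,a+1)\quad\text{for all }a.$$
Following this cycle shows that the six off-diagonal entries have a common value $q$. The remaining conditions are $d_a:=\mu(a,a)\le q$. So the probability of a non-tie is $y=6q\in[2/3,1]$. The only product measure of this form is the uniform one.

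Both marginals equal $(2q+d_a)_a$, which gives
$$I_1(\mu)=I_2(\mu)=6q\log q+\sum_a\big[d_a\log d_a-2(2q+d_a)\log(2q+d_a)\big].$$
The bracket has second derivative $1/d_a-2/(2q+d_a)>0$ on $(0,q]$. For given $y$, the minimum is therefore at $d_a=(1-y)/3$, where it equals $\psi(y)$.

Since $\psi$ is convex, Proposition 1(a) and Jensen's inequality give the bound. Proposition 1(b), applied to independent repetitions of the minimizer, attains it. □

### Proof of Proposition 2

We use two facts. If $p\le(1+c)p'$ coordinatewise, then $D(p\,\|\,p')\le c$. Also, every full-support function of bounded recall is elementary. Codewords may be defined arbitrarily at histories shorter than their recall. Fix $\varepsilon\in(0,1)$.

(i) Choose $\delta>0$ such that $d(\xi,\xi')\le2\delta$ implies $g(\xi)\le g(\xi')+\varepsilon$ coordinatewise. Let $\Xi_\delta$ be a finite $\delta$-net, and put $g^\varepsilon=(g+\varepsilon)/(1+|A|\varepsilon)$. For each $\xi\in\Xi_\delta$, define a codeword of length $R$ by
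$$\pi_k(h)=g^\varepsilon\big(\phi_{a_k}\circ\dots\circ\phi_{a_1}(\xi)\big),$$
where $(a_1,\dots,a_k)$ are the last $k$ outcomes of $h$.

At date $t$, choose $\xi$ within $\delta$ of $\xi_t$. The maps are nonexpansive and the perturbations vanish. So for large $t$, the simulated state stays within $2\delta$ of $\xi_{t+k}$ for all $k<R$. Therefore
$$\kappa(f,s)\le\frac{\log|\Xi_\delta|}{R}+|A|\varepsilon.$$
Let $R\to\infty$ and then $\varepsilon\to0$.

(ii) Rescale all the matrices by a common factor so that their row sums are at most one. Let $\gamma$ be their smallest positive entry.

For a word $w=(a_1,\dots,a_k)$ with $k<R$, let $\ell_q(w)$ be the sum of row $q$ of $L_{a_1}\cdots L_{a_k}$. Then $\ell_q(w)\in\{0\}\cup[\gamma^R,1]$. Put $U(w)=\{q:\ell_q(w)>0\}$. For $q\in U(w)$, let $g_q(w)$ be the average of $g_1,\dots,g_m$ weighted by that row. For weights $v$ that are not all zero on $U(w)$, define
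$$F(v,w)=\frac{\sum_{q\in U(w)}v(q)\,\ell_q(w)\,g_q(w)}{\sum_{q\in U(w)}v(q)\,\ell_q(w)}.$$
Then $f(s^{t+k})=F\big(v_t,(s_{t+1},\dots,s_{t+k})\big)$.

Let $\Gamma=\{(1+\varepsilon)^{-j}:0\le j\le j_0\}$, where $j_0$ is the least integer with $(1+\varepsilon)^{-j_0}\le\varepsilon\gamma^R$. For fixed $\varepsilon$, we have $|\Gamma|=O(R)$. A codeword is specified by choosing $v^U\in\Gamma^U$ for each nonempty $U\subseteq\{1,\dots,m\}$. It is given by
$$\pi_k(h)=(1-\varepsilon)\,F(v^{U(w)},w)+\varepsilon\cdot\text{uniform},$$
where $w$ lists the last $k$ outcomes of $h$. If $U(w)$ is empty, let $\pi_k(h)$ be uniform. There are at most $|\Gamma|^{m2^m}$ codewords.

At date $t$, consider each $U$ on which $v_t$ is not identically zero. Rescale the restriction of $v_t$ to $U$ to a vector $v$ with maximum one. Round its coordinates up to $\Gamma$ to obtain $v^U$. The other sets $U$ do not arise in the window, because $v_{t+k}\ne0$. We have
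$$v(q)\le v^U(q)\le(1+\varepsilon)v(q)+\varepsilon\gamma^R.$$
If $U(w)=U$, the denominator of $F(v,w)$ is at least $\gamma^R$. Rounding therefore multiplies it by at most $1+(m+1)\varepsilon$, and does not lower the numerator. Hence $F(v,w)\le(1+(m+1)\varepsilon)F(v^U,w)$ coordinatewise, and
$$\kappa(f,s)\le\frac{m2^m\log|\Gamma|}{R}+(m+1)\varepsilon-\log(1-\varepsilon).$$
Again let $R\to\infty$ and then $\varepsilon\to0$.

(iii) Take a computable $f':\overline S\to\Delta(A)$ with finitely many values and $|f-f'|\le\varepsilon$ coordinatewise. Its level sets are rules in $\widetilde M$. So $\pi=(f'+\varepsilon)/(1+|A|\varepsilon)$ is elementary, and the code consisting of $\pi$ alone gives $\kappa(f,s)\le|A|\varepsilon$. □
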